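# Calibration and Consistency of Outlier Robust Adversarial Training: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Robust Adversarial Training (ORAT), due to Hu et al. (2023), trains a classifier with a margin loss clipped at two thresholds. Its main theorem states that the clipped loss is calibrated with respect to the adversarial 0/1 loss and is consistent on realizable distributions. We give a short proof that determines exactly when each conclusion holds. Each is equivalent to the positivity of one explicit number, which is also the best constant in a linear excess risk bound. The argument uses only monotonicity and boundedness of the loss. The theorem cannot be proved exactly as stated: under its hypotheses, calibration can fail for the hinge and logistic losses, and consistency can fail in degenerate cases. Our criteria cover every instance in which it is true. A separate elementary argument removes the realizability assumption whenever calibration holds.

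## 1. Introduction

In adversarially robust classification, a model $f$ must predict the label $y$ at every point of a small ball around the input $\mathbf x$. The corresponding 0/1 loss is hard to minimize, so training uses a surrogate. When the data also contain outliers, it is natural to clip the surrogate. ORAT (Hu et al., 2023) does so by averaging only a middle range of the sorted adversarial losses.

The main theorem of Hu et al. (2023, Section 4.1) asserts that the resulting loss is (i) $\mathcal H$-calibrated and (ii) $\mathcal H$-consistent on realizable distributions. Its proof imports a characterization of calibration from Awasthi et al. (2021a) and checks it by cases on the label probability and the thresholds. A second imported theorem then passes from (i) to (ii). Other available routes either assume standard calibration and strict decrease near zero (Meunier et al., 2022), or use minimax duality over Wasserstein balls (Frank and Niles-Weed, 2023; Frank, 2025).

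In this work, we treat (i) and (ii) independently, with a few lines for each and none of these tools. The argument gives necessary and sufficient conditions, and these show that the published statement needs correction. Our contributions are the following:

- We give a short, self-contained proof of exact criteria for calibration and for realizable consistency, with optimal constants (Theorem 1).
- We prove assertion (ii) for ORAT without its attainment hypothesis, under three mild conditions, none of which can be dropped. We show that assertion (i) is false as stated and replace it with an exact condition on the thresholds (Theorem 2 and Proposition 3).
- We extend the calibration bound to the risk under any distribution, without duality (Theorem 5).

The replacement for the original proof consists of Appendices B.1 and B.2. The remaining proofs concern the counterexamples and the extension.

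## 2. Background

**Adversarial Surrogate Losses.** Let $\mathcal X\subseteq\mathbb R^d$ be a nonempty Borel set, let the labels be $\pm1$, and let $\mathcal B_\epsilon(\mathbf x)$ be the closed $\epsilon$-ball in $\mathcal X$. As in the theorem of Hu et al., $\mathcal H$ is the set of all (Borel) measurable functions unless we say otherwise. For a bounded non-increasing $\phi:\mathbb R\to\mathbb R$, put

$$
\tilde\phi(f,\mathbf x,y)=\sup_{\mathbf x'\in\mathcal B_\epsilon(\mathbf x)}\phi(yf(\mathbf x')),\qquad
\tilde\ell_0(f,\mathbf x,y)=\sup_{\mathbf x'\in\mathcal B_\epsilon(\mathbf x)}\mathbf 1_{yf(\mathbf x')\le0}.
$$

These functions are universally measurable, because their strict superlevel sets are projections of Borel sets. The risk under a distribution $\mathcal D$ and the inner risk are

$$
\mathcal R_{\tilde\phi}(f)=\mathbb E_{\mathcal D}\,\tilde\phi(f,X,Y),\qquad
\mathcal C_{\tilde\phi}(f,\mathbf x,\eta)=\eta\,\tilde\phi(f,\mathbf x,1)+(1-\eta)\,\tilde\phi(f,\mathbf x,-1).
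$$

We write $\mathcal R_0$ and $\mathcal C_0$ for the same quantities with $\tilde\ell_0$. A star denotes the infimum over $f\in\mathcal H$, and $\Delta$ denotes the excess over that infimum. Following Steinwart (2007) and Awasthi et al. (2021a), we use three terms:

- $\tilde\phi$ is *$\mathcal H$-calibrated* if, for every $\mathbf x$, $\eta\in[0,1]$ and $\tau>0$, there is $\delta>0$ such that $\Delta\mathcal C_{\tilde\phi}<\delta$ implies $\Delta\mathcal C_0<\tau$ for all $f\in\mathcal H$.
- $\tilde\phi$ is *$\mathcal H$-consistent for $\mathcal D$* if $\Delta\mathcal R_{\tilde\phi}(f_n)\to0$ implies $\Delta\mathcal R_0(f_n)\to0$.
- $\mathcal D$ is *realizable* if $\mathcal R_0^*=0$.

**Rank-Based Robust Learning.** ORAT builds on the average of ranked range loss (Hu et al., 2020). Its population form discards the largest fraction $\mu>0$ of the losses and averages the next fraction $\nu>0$, where $\mu+\nu\le1$. Fix a continuous non-increasing $\ell:\mathbb R\to[0,\infty)$ and a distribution $\mathcal P$, and define

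$$
\mathcal L(f,\lambda,\hat\lambda)=\mathbb E_{\mathcal P}\min\{\hat\lambda,[\ell(Yf(X))-\lambda]_+\}+\nu\lambda-\mu\hat\lambda,\qquad
V(f,\lambda)=\sup_{\hat\lambda\in\mathbb R}\mathcal L(f,\lambda,\hat\lambda).
$$

A *solution* is a triple $(f_0^*,\lambda^*,\hat\lambda^*)$ such that $(f_0^*,\lambda^*)$ minimizes $V$ over $\mathcal H\times\mathbb R$ and $\hat\lambda^*$ attains the supremum there. It determines the bounded, continuous, non-increasing loss

$$
\phi_{\mathrm{ORAT}}(t)=\min\{\hat\lambda^*,[\ell(t)-\lambda^*]_+\}.
$$

**The Published Statement.** Let $\mathcal R_\ell^*=\inf_{f\in\mathcal H}\mathbb E_{\mathcal P}\,\ell(Yf(X))$. Hu et al. assume a solution with

$$
0\le\lambda^*<\hat\lambda^*<\infty,\qquad \nu>\min\{\hat\lambda^*,\mathcal R_\ell^*\}.\tag{A}
$$

They assert that (i) $\tilde\phi_{\mathrm{ORAT}}$ is $\mathcal H$-calibrated, and that (ii) it is $\mathcal H$-consistent for every realizable $\mathcal D$ whose unperturbed $\phi_{\mathrm{ORAT}}$-risk attains its infimum. Their notation does not separate $\mathcal P$ from $\mathcal D$. We treat both $\mathcal P=\mathcal D$ and $\mathcal P\ne\mathcal D$. Appendix A discusses earlier work in more detail.

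## 3. Method

We first set aside the origin of the thresholds and attach two numbers to the clipped loss:

$$
\kappa=2\phi(0)-\inf_{t\in\mathbb R}\,[\phi(t)+\phi(-t)],\qquad \gamma=\phi(0)-\phi(\infty).
$$

Both are non-negative. They measure how much the zero function can be improved upon, when the labels are equally likely and when the label is certain, respectively. The zero function always has adversarial error one. The next result shows that it is the only function one needs to test.

**Theorem 1.** *Let $\phi$ be bounded and non-increasing.*

*(i) For all $f$, $\mathbf x$ and $\eta$,*

$$
\kappa\,\Delta\mathcal C_0(f,\mathbf x,\eta)\le\Delta\mathcal C_{\tilde\phi}(f,\mathbf x,\eta).\tag{1}
$$

*The loss $\tilde\phi$ is $\mathcal H$-calibrated if and only if $\kappa>0$.*

*(ii) For every realizable $\mathcal D$ and all $f$,*

$$
\gamma\,\Delta\mathcal R_0(f)\le\Delta\mathcal R_{\tilde\phi}(f).\tag{2}
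$$

*The loss $\tilde\phi$ is $\mathcal H$-consistent for $\mathcal D$ if and only if $\gamma>0$.*

*Neither constant can be increased.*

The proof is in Appendix B.1. After subtracting $\phi(0)$, a label that can be attacked has non-negative loss, while the losses of the two labels sum to at least $-\kappa$. Comparison with constant functions then gives (i). For (ii), every adversarial error costs at least $\gamma$ more than $\phi(\infty)$, and rescaled robust classifiers have risk approaching $\phi(\infty)$.

## 4. Analysis

### 4.1 Classification Calibration and Consistency

Applied to $\phi_{\mathrm{ORAT}}$, Theorem 1 decides both published assertions in every instance. We now express the answer in terms of $\ell$ and the thresholds.

**Theorem 2.** *Assume (A).*

*(i) $\tilde\phi_{\mathrm{ORAT}}$ is $\mathcal H$-calibrated if and only if $\kappa>0$. If $\ell$ is convex and $\ell(\infty)=0$, this is equivalent to*

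$$
\hat\lambda^*<2(\ell(0)-\lambda^*).\tag{3}
$$

*(ii) Let $\mathcal D$ be realizable, and suppose that*

- *(a) $\ell(0)>\ell(\infty)$;*
- *(b) $\ell(\infty)=0$ or $\mu+\nu<1$;*
- *(c) $\mathcal P=\mathcal D$ or $\ell(0)\ge1$.*

*Then $\tilde\phi_{\mathrm{ORAT}}$ is $\mathcal H$-consistent for $\mathcal D$, and (2) holds with $\gamma=\min\{\hat\lambda^*,\ell(0)-\lambda^*\}>0$.*

The proof is in Appendix B.2. Conditions (a)–(c) hold for every loss that dominates the 0/1 loss and vanishes at $+\infty$, including the hinge, exponential and base-2 logistic losses. When $\mathcal P=\mathcal D$, they also hold for every positive multiple of such a loss, including cross-entropy. Appendix C shows that (ii) becomes false if any one of them is deleted.

In contrast, (3) does not follow from (A) even for the standard losses.

**Proposition 3.** *Let $\mu=1/8$ and $\nu=3/4$. Under $\mathcal P$, let $X$ be a fixed point and $\Pr(Y=1)=3/4$. Then solutions exist and the thresholds are unique:*

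- *for $\ell(t)=[1-t]_+$, they are $(\lambda^*,\hat\lambda^*)=(0,2)$;*
- *for $\ell(t)=\ln(1+e^{-t})$, they are $(\lambda^*,\hat\lambda^*)=(\ln\frac65,\ln5)$.*

*In both cases (A) holds and $\tilde\phi_{\mathrm{ORAT}}$ is not $\mathcal H$-calibrated.*

The proof is in Appendix B.3. The original argument breaks in case 1(b) of Hu et al. (2023, Appendix C.2). That step selects $f'$ with $\ell(\inf f')+\ell(-\sup f')<2\ell(0)$, where the extrema are over $\mathcal B_\epsilon(\mathbf x)$. For convex $\ell$ no such $f'$ exists, since the left side is at least $\ell(f'(\mathbf x))+\ell(-f'(\mathbf x))\ge2\ell(0)$. The original proof of (ii) depends on (i), whereas ours does not.

**Remark 4.** The proofs also apply to smaller hypothesis sets. Part (i) of both theorems uses only that $\mathcal H$ is symmetric and contains the constants. If $\mathcal X$ is closed, part (ii) holds for any set of continuous functions closed under real scalar multiples. To see this, replace $T\operatorname{sign}(g)$ by $Tg$ in Appendix B.1. Wherever $\tilde\ell_0(g,\mathbf x,y)=0$, the function $yg$ has a positive minimum on the compact ball, so bounded convergence applies as $T\to\infty$. Affine models and networks with an unconstrained affine output layer meet both requirements. Symmetry alone does not suffice for (ii), as Appendix C shows.

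### 4.2 Consistency without Realizability

Inequality (1) cannot simply be integrated, because overlapping balls may prevent one function from minimizing all inner risks at once. Its analogue for risks nevertheless holds with the same constant.

**Theorem 5.** *Let $\phi$ be bounded, continuous and non-increasing. For every distribution $\mathcal D$ and every measurable $f$,*

$$
\kappa\,\Delta\mathcal R_0(f)\le\Delta\mathcal R_{\tilde\phi}(f).
$$

*The constant is optimal, and $\tilde\phi$ is $\mathcal H$-consistent for all distributions if and only if $\kappa>0$.*

The proof is in Appendix B.4. Thus, under (A) and for convex $\ell$ vanishing at $+\infty$, condition (3) also characterizes consistency of ORAT for all distributions. The equivalence in Theorem 5 is due to Frank and Niles-Weed (2023), and Frank (2025) proved the inequality with $\kappa/2$ in place of $\kappa$. Their proofs use duality and also allow unbounded losses.

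## 5. Conclusion

Calibration and realizable consistency of the ORAT loss are each decided by one number, and each follows from a direct comparison of risks. The published consistency assertion holds under mild conditions on the loss. The calibration assertion needs the additional condition $\kappa>0$, which the optimal thresholds can violate. A natural next question is whether enforcing (3) during training improves robustness in practice.

## Appendix A. Related Works

**Adversarial Calibration.** Bao et al. (2020) studied linear models, and Awasthi et al. (2021a, 2021b) treated wider hypothesis sets. Awasthi et al. (2022) obtained linear bounds for the $\rho$-margin loss. The condition $\kappa>0$, and the test at $\eta=1/2$ showing its necessity, come from Meunier et al. (2022). Their sufficiency theorem also assumes standard calibration and strict decrease near zero. The ORAT loss lacks the latter when $\lambda^*+\hat\lambda^*\le\ell(0)$. Frank (2025) gives a non-adversarial version of (1) with constant $\kappa/2$. What Theorem 1(i) adds is the direct proof and the sharp constant for all bounded monotone losses.

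**Adversarial Consistency.** Rescaling a perfect classifier is a standard device in realizable consistency (Long and Servedio, 2013). Meunier et al. (2022) prove adversarial consistency in the realizable case for losses calibrated in the standard sense. Frank (2025) obtains a bound of the form (2) as a special case of a theorem proved by duality. Meunier et al., Frank, and Frank and Niles-Weed assign a label to the score zero. Their 0/1 risk is at most ours and has the same infimum, so our bounds also hold under their convention. The proof of Theorem 5 uses level sets and submodularity, which Bungert et al. (2021) developed for the adversarial risk. We verify the required facts directly.

**Rank-Based Losses.** Bounding $\lambda^*$ by comparison with $\lambda=0$ is an idea of Fan et al. (2017), also used by Hu et al. (2023). We use it in Appendix B.2.

## Appendix B. Proofs

Throughout, $\operatorname{sign}(0)=1$.

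### B.1 Proof of Theorem 1

**(i)** Subtracting a constant from $\phi$ changes neither $\kappa$ nor any excess risk, so assume $\phi(0)=0$. Then $\phi\ge0$ on $(-\infty,0]$ and $\inf_t[\phi(t)+\phi(-t)]=-\kappa$. By the symmetry $(f,\eta)\mapsto(-f,1-\eta)$, assume $\eta\ge1/2$. Then $\mathcal C_0^*=1-\eta$.

A constant function $t\ge0$ has inner risk $\eta\phi(t)+(1-\eta)\phi(-t)\le\eta[\phi(t)+\phi(-t)]$. Hence

$$
\mathcal C_{\tilde\phi}^*\le-\eta\kappa.
$$

Given $f$, let $a=\tilde\phi(f,\mathbf x,1)$ and $b=\tilde\phi(f,\mathbf x,-1)$. Evaluating at the center of the ball gives $a+b\ge-\kappa$. There are three possibilities.

- If $f>0$ on the ball, then $\Delta\mathcal C_0=0$.
- If $f<0$ on the ball, then $\Delta\mathcal C_0=2\eta-1$ and $a\ge0$. So $\mathcal C_{\tilde\phi}\ge(1-\eta)(a+b)\ge-(1-\eta)\kappa$, and $\Delta\mathcal C_{\tilde\phi}\ge(2\eta-1)\kappa$.
- Otherwise $\Delta\mathcal C_0=\eta$ and $a,b\ge0$. So $\Delta\mathcal C_{\tilde\phi}\ge\eta\kappa$.

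This proves (1), and calibration follows with $\delta=\kappa\tau$ when $\kappa>0$. For $f=0$ and $\eta=1/2$, we have $\Delta\mathcal C_0=1/2$ and $\Delta\mathcal C_{\tilde\phi}=\kappa/2$. So the constant is optimal, and calibration fails when $\kappa=0$.

**(ii)** Monotonicity gives $\tilde\phi\ge\phi(\infty)+\gamma\tilde\ell_0$ pointwise, so

$$
\mathcal R_{\tilde\phi}(f)\ge\phi(\infty)+\gamma\,\mathcal R_0(f).
$$

For $T>0$, the function $T\operatorname{sign}(g)$ has surrogate loss $\phi(T)$ wherever $\tilde\ell_0(g,\mathbf x,y)=0$, and at most $\sup\phi$ elsewhere. Letting $\mathcal R_0(g)\to0$ and $T\to\infty$ shows that $\mathcal R_{\tilde\phi}^*=\phi(\infty)$. This proves (2), and hence consistency when $\gamma>0$. For $f=0$, we have $\Delta\mathcal R_0=1$ and $\Delta\mathcal R_{\tilde\phi}=\gamma$. So the constant is optimal, and consistency fails when $\gamma=0$. ∎

### B.2 Proof of Theorem 2

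Write $\phi=\phi_{\mathrm{ORAT}}$.

**(i)** The first statement is Theorem 1(i). If $\ell$ is convex, so is $\psi=[\ell-\lambda^*]_+$, and

$$
\phi(t)+\phi(-t)\ge\min\{\hat\lambda^*,\psi(t)+\psi(-t)\}\ge\min\{\hat\lambda^*,2\phi(0)\}.
$$

If also $\ell(\infty)=0$, taking $t=0$ and $t\to\infty$ shows that this lower bound is the infimum. Thus $\kappa>0$ exactly when $\hat\lambda^*<2\phi(0)$. Since $\hat\lambda^*>0$, this is (3).

**(ii)** Put $c=\ell(\infty)$. It suffices to show $c\le\lambda^*<\ell(0)$, for then $\phi(\infty)=0<\phi(0)$ and Theorem 1(ii) applies. Negative values of $\hat\lambda$ give $\mathcal L(f,\lambda,\hat\lambda)<\mathcal L(f,\lambda,0)=\nu\lambda$, so they can be ignored in $V$. By optimality,

$$
\nu\lambda^*\le V(f_0^*,\lambda^*)\le V(f,\lambda)\quad\text{for all }f,\lambda.\tag{4}
$$

*Upper bound when $\ell(0)\ge1$.* Since $V(f,0)\le\mathbb E_{\mathcal P}\,\ell(Yf(X))$, inequality (4) gives $\nu\lambda^*\le\mathcal R_\ell^*$. Also $\nu\lambda^*\le\hat\lambda^*$. By (A), $\nu\lambda^*<\nu$, so $\lambda^*<1\le\ell(0)$.

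*Upper bound when $\mathcal P=\mathcal D$.* Choose $g$ with $\mathcal R_0(g)<\mu$ and, by (a), a number $\lambda\in(c,\ell(0))$. For large $T$, we have $\Pr(\ell(TYg(X))>\lambda)\le\mu$. Hence $V(Tg,\lambda)=\nu\lambda$, and (4) gives $\lambda^*\le\lambda<\ell(0)$.

*Lower bound.* If $c=0$, this is part of (A). Otherwise $\mu+\nu<1$ by (b). For $\lambda<c$, shifting $\hat\lambda$ by $c-\lambda$ gives

$$
V(f,\lambda)=V(f,c)+(1-\mu-\nu)(c-\lambda),
$$

so $\lambda$ is not optimal. ∎

### B.3 Proof of Proposition 3

Identify $f$ with its value $t$ at the fixed point. The function $F(t)=\frac58\ell(t)+\frac18\ell(-t)$ has a unique minimizer $t^*$. It is $1$ for the hinge loss and $\ln5$ for the logistic loss.

Let $p=[\ell(t)-\lambda]_+$ and $q=[\ell(-t)-\lambda]_+$. Choosing $\hat\lambda=\max\{p,q\}$ gives

$$
\begin{aligned}
V(t,\lambda)&\ge\tfrac34p+\tfrac14q+\tfrac34\lambda-\tfrac18\max\{p,q\}\\
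&=\tfrac58\max\{\ell(t),\lambda\}+\tfrac18\max\{\ell(-t),\lambda\}+\tfrac18\min\{p,q\}\ \ge\ F(t^*).
\end{aligned}
$$

Equality forces $t=t^*$, $\lambda\le\ell(t^*)$ and $\min\{p,q\}=0$, and therefore $\lambda=\ell(t^*)$. At this pair, $q=\ell(-t^*)-\ell(t^*)>0$ and

$$
\mathcal L=\tfrac34\min\{\hat\lambda,0\}+\tfrac14\min\{\hat\lambda,q\}+\tfrac34\ell(t^*)-\tfrac18\hat\lambda.
$$

This has its unique maximum $F(t^*)$ at $\hat\lambda=q$. So $\lambda^*=\ell(t^*)$ and $\hat\lambda^*=\ell(-t^*)-\ell(t^*)$, which are the stated values.

In both cases $0\le\lambda^*<\hat\lambda^*$. For the hinge loss, $\mathcal R_\ell^*\le1/2<\nu$ (take $t=1$) and $2(\ell(0)-\lambda^*)=2=\hat\lambda^*$. For the logistic loss, $\mathcal R_\ell^*\le\ln2<\nu$ (take $t=0$) and $2(\ell(0)-\lambda^*)=\ln\frac{25}9<\hat\lambda^*$. Thus (A) holds and (3) fails. ∎

### B.4 Proof of Theorem 5

Assume $\phi(0)=0$ and extend $\phi$ continuously to $\pm\infty$. With $M_f=\inf_{\mathbf x'\in\mathcal B_\epsilon(\mathbf x)}yf(\mathbf x')$, we have $\tilde\phi(f,\mathbf x,y)=\phi(M_f)$.

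Let $\sigma$ be the odd function that agrees with $\phi$ on $[-\infty,0]$, and put $r(t)=(\phi(t)+\phi(-t)+\kappa)\mathbf 1_{t>0}\ge0$. Then

$$
\phi(t)+\kappa=\kappa\mathbf 1_{t\le0}+r(t)+\sigma(t).
$$

The measure $\omega=-d\sigma$ is non-negative, finite, symmetric and atomless. The loss $\tilde\ell_0(f-u,\mathbf x,y)$ equals $1$ when $yu>M_f$ and $0$ when $yu<M_f$. Its integral against $\omega$ is therefore $\sigma(M_f)-\sigma(\infty)$. By Fubini's theorem,

$$
\mathcal R_{\tilde\phi}(f)+\kappa-\sigma(\infty)=\kappa\Pr(M_f\le0)+\mathbb E\,r(M_f)+\int\mathcal R_0(f-u)\,d\omega(u).\tag{5}
$$

Fix $\delta>0$. Taking the sign of a function does not increase $\tilde\ell_0$, so there is a $\pm1$-valued $h$ with $\mathcal R_0(h)\le\mathcal R_0^*+\delta$. Choose $T>0$ with $r(T)\le\delta$, and set $g=h\max\{hf,T\}$. We compare the three terms on the right of (5) for $f$ and $g$.

*First term.* We have $\Pr(M_f\le0)\ge\mathcal R_0(f)$ and $\Pr(M_g\le0)=\mathcal R_0(h)\le\mathcal R_0^*+\delta$.

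*Second term.* If $M_g>0$, then $h=y$ on the ball and $M_g=\max\{M_f,T\}$. Otherwise $r(M_g)=0$. In both cases $r(M_g)\le r(M_f)+\delta$.

*Third term.* For any measurable $v$,

$$
\mathcal R_0(\min\{v,h\})+\mathcal R_0(\max\{v,h\})\le\mathcal R_0(v)+\mathcal R_0(h).
$$

Indeed, for $y=1$ the loss of $\min\{v,h\}$ is the larger of the losses of $v$ and $h$, and the loss of $\max\{v,h\}$ is at most the smaller. For $y=-1$ the roles are exchanged. Since every risk is at least $\mathcal R_0(h)-\delta$, each of $\min\{v,h\}$, $h$ and $\max\{v,h\}$ has risk at most $\mathcal R_0(v)+\delta$.

Now take $v=f-u$. The function $g-u$ is positive, zero or negative at the same points as $\min\{v,h\}$ if $u>T$, as $h$ if $|u|<T$, and as $\max\{v,h\}$ if $u<-T$. Hence $\mathcal R_0(g-u)\le\mathcal R_0(f-u)+\delta$ for $u\ne\pm T$.

Combining the three comparisons gives

$$
\Delta\mathcal R_{\tilde\phi}(f)\ge\mathcal R_{\tilde\phi}(f)-\mathcal R_{\tilde\phi}(g)\ge\kappa\,\Delta\mathcal R_0(f)-\delta\,(\kappa+1+\omega(\mathbb R)).
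$$

Letting $\delta\to0$ proves the inequality. If $X$ is a fixed point and the labels are equally likely, then $f=0$ has $\Delta\mathcal R_0=1/2$ and $\Delta\mathcal R_{\tilde\phi}=\kappa/2$. This shows that the constant is optimal and that $\kappa>0$ is necessary. ∎

## Appendix C. Examples on the Conditions of Theorem 2

Let $\mathcal X=\mathbb R$ and $\epsilon=1$. Under $\mathcal D$, let $X$ be uniform on $\{-2,2\}$ and $Y=1$. This distribution is realizable. In every example below, the constant function $1$ minimizes the unperturbed $\phi_{\mathrm{ORAT}}$-risk over all measurable functions, so the attainment hypothesis of Hu et al. holds.

First take $\mathcal P=\mathcal D$, $\mu=\nu=1/2$, and a loss with $\ell(1)=\ell(\infty)=c$. The choice $\hat\lambda=[c-\lambda]_+$ shows that $V\ge c/2$ everywhere. The function

$$
\mathcal L(\operatorname{sign},0,\hat\lambda)=\tfrac12\min\{\hat\lambda,c\}+\tfrac12\min\{\hat\lambda,\ell(-1)\}-\tfrac12\hat\lambda
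$$

attains its maximum $c/2$ on $[c,\ell(-1)]$. Hence $(\operatorname{sign},0,\hat\lambda^*)$ is a solution for every $\hat\lambda^*$ in that interval.

**Condition (a).** Take $\ell(t)=[-t]_+$ and $\hat\lambda^*=1/4$. Then (A), (b) and (c) hold, but $\gamma=0$.

**Condition (b).** Take $\ell(t)=\frac14+[1-t]_+$ and $\hat\lambda^*=1/4$. Then (A), (a) and (c) hold, but $\phi_{\mathrm{ORAT}}$ is constant, so $\gamma=0$.

**Symmetric Hypothesis Sets.** Take the hinge loss and $\hat\lambda^*=1$. Then (A) and (a)–(c) hold and $\kappa=\gamma=1$, so the positive cases of Theorem 2 do occur. Now restrict to $\mathcal H=\{\pm\operatorname{sign},\pm f_1,\pm f_2\}$, where $f_1=1/4$ and $f_2(x)=\mathbf 1_{x\ne1}$. The function $f_2$ has zero unperturbed risk, so (A) and the attainment hypothesis persist. Only $f_1$ has $\mathcal R_0=0$. Its adversarial surrogate risk is $3/4$, while that of $f_2$ is $1/2$. Consistency therefore fails for this symmetric set.

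**Condition (c).** Under $\mathcal P$, keep the law of $X$ and let $Y$ be an independent fair sign. Take $\mu=1/4$, $\nu=1/2$ and $\ell(t)=\frac18[1-t]_+$. For any $f$ and $\lambda$, put $t=\min\{|f(2)|,|f(-2)|\}$ and $\hat\lambda=[\ell(-t)-\lambda]_+$. Two of the four equally likely margins are at most $-t$, and a third equals $t$. Hence

$$
V(f,\lambda)\ge\tfrac14\hat\lambda+\tfrac14[\ell(t)-\lambda]_++\tfrac12\lambda\ge\tfrac14(\ell(-t)+\ell(t))\ge\tfrac1{16}.
$$

For $f_0^*(x)=2\cdot\mathbf 1_{x>0}$ and $\lambda^*=1/8$, the supremum defining $V$ equals $1/16$ and is attained at $\hat\lambda^*=1/4$. This solution satisfies (A), (a) and (b). Since $\lambda^*=\ell(0)$, we have $\gamma=0$, and consistency for $\mathcal D$ fails.
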